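# ON THE CONVERGENCE OF OPTIMIZATION ALGORITHMS WITH RANDOM ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Polak's convergence theorem is extended to algorithms whose steps carry conditionally centered random errors. When errors are present, the stop function must be either Lipschitz, or bounded above with a uniformly continuous gradient. The admissible errors are described by a series obtained from a scalar recursion, whose data may depend on the history of the computation. No condition of Sard type is used. Under a nondegeneracy assumption on the permitted steps, and in dimension at least 15, the condition is also necessary for all algorithms of the class to have only desirable accumulation points.*

## INTRODUCTION

A general convergence theorem should indicate how accurately the steps of an algorithm have to be carried out. Polak's theorem [1, (17)] concerns an exact iteration $x_{i+1}=a(x_i)$ along which a stop function $c$ increases. It assumes that $c$ is bounded above or continuous at the non-desirable points, and that the increase is uniformly positive near each such point. It concludes that all accumulation points are desirable. Related conditions for deterministic algorithms are given in [2], [3], [4].

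Random errors destroy the monotonicity of $c(x_i)$, and two remedies are in common use. The first requires the effects of the individual errors on $c$ to be summable. For centered errors of variance $\sigma_i^2$, this leads to $\sum\sigma_i^2<\infty$ when $\nabla c$ is Lipschitz, as in [5], [6] and in the unified theory of Li and Milzarek [7]. It leads to $\sum\sigma_i^{1+\alpha}<\infty$ when $\nabla c$ is $\alpha$-Hölder, as in the work on stochastic gradient methods [8], [9] (which also allows weaker moment assumptions). The second remedy admits larger errors, but requires the values of $c$ at desirable points to form a thin set [10], [11], [12]. This property of Sard type is absent from Polak's theorem. Examples of what can go wrong for nonsmooth functions are given in [13].

In this paper we determine which variances are compatible with Polak's conclusion when no such property is assumed. The errors need not be charged one at a time. They partly cancel for as long as the algorithm is unable to correct them, and a scalar recursion keeps account of this. Theorem (12) gives the resulting sufficient condition and contains Polak's theorem as its error-free case. Theorem (22) shows that, for nondegenerate step restrictions and $n\ge15$, the condition cannot be weakened. For example, let the mean steps have length at most $1/i$ and let $\sigma_i=i^{-\beta}$. Then $\beta>1/2$ suffices for every Hölder gradient, and even for every Dini-continuous gradient, whereas the first remedy requires $\beta>1/(1+\alpha)$.

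Several of our tools are borrowed. Stage-dependent descent appears in [14], and smoothing with a variable radius in [15]. Our counterexample uses a function of Whitney's type [16], whose relevance to recurrence in gradient systems is known [17]. It also uses a curve built in the manner of Assouad [18], and perpendicular steps like those in the game studied by Kohn and Serfaty [19]. To our knowledge, the recursion and the two theorems are new.

## I. PRELIMINARY RESULTS

We work on a probability space with a filtration $(\mathcal F_i)_{i\ge0}$. Relations between random variables are meant almost surely. A conditional expectation given $\mathcal F_i$ is defined, when necessary, by restriction to the sets of a countable $\mathcal F_i$-measurable partition.

(1) **Definition:** A *modulus* is a function $\omega:(0,\infty)\to(0,\infty)$ which is either identically 1, or concave and strictly increasing with $\omega(0+)=0$. We denote by $C(L,\omega)$ the set of locally Lipschitz functions $c:\mathbb R^n\to\mathbb R$ such that
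$$|\nabla c(x)-\nabla c(x')|\le L\,\omega(|x-x'|)$$
for any two distinct points of differentiability.

The choice $\omega\equiv1$ covers all Lipschitz functions, smooth or not. For every modulus, $\omega(t)/t$ is nonincreasing. Hence the convex function $\Phi(t)=\int_0^t\omega$ satisfies
$$\tfrac12(t-s)\,\omega(t)\le\Phi(t)-\Phi(s)\le(t-s)\,\omega(t),\qquad 0\le s<t. \tag{2}$$

(3) **Definition:** A *schedule* is a sequence of $\mathcal F_i$-measurable triples $(\gamma_i,\kappa_i,\sigma_i)$ such that

- $\gamma_i\in(0,1]$ and $\sum\gamma_i=\infty$;
- $\kappa_i:(0,\infty)\to[0,\infty]$ is nondecreasing, and jointly measurable in its argument and the sample point;
- $\sigma_i\in[0,\infty)$.

The schedule is *nondegenerate* if $\inf_i\kappa_i(\tau)/\gamma_i>0$ for every $\tau>0$.

Here $\gamma_i$ will measure the progress required near non-desirable points, and $\sigma_i^2$ will bound the variance of the error. The number $\kappa_i(\tau)$ will bound the length of a step which gains less than $\tau$ per unit length.

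(4) **Definition:** Given a modulus, a schedule and a constant $K>0$, set $R_0=0$ and
$$d_i=\min\{R_i,\ \kappa_i(K\omega(R_i))\},\qquad S_i=R_i-d_i,\qquad R_{i+1}=\min\Big\{1,\sqrt{S_i^2+\sigma_i^2}\Big\}, \tag{5}$$
$$A_i=\sigma_i^2\,\frac{\omega(R_{i+1})}{R_{i+1}},\qquad B_i=d_i\,\omega(R_i),\qquad \Sigma_K=\sum_{i=0}^\infty A_i. \tag{6}$$
By convention, $d_i=B_i=0$ when $R_i=0$, and $A_i=0$ when $\sigma_i=0$.

One may think of $R_i$ as the error not yet corrected, and of $d_i$ as the part which step $i$ can correct. Note that $R_{i+1}$ is $\mathcal F_i$-measurable.

(7) **Lemma:** $\Sigma_K<\infty$ if and only if $\sum B_i<\infty$ and $\sum\sigma_i^2<\infty$. For a nondegenerate schedule, $\sum B_i<\infty$ alone implies $\Sigma_K<\infty$.

*Proof:* We have $R_{i+1}^2-S_i^2\le\sigma_i^2$, with equality if $R_{i+1}<1$. Also $R_{i+1}\le R_{i+1}+S_i\le2R_{i+1}$. Therefore (2) gives
$$\tfrac12B_i\le\Phi(R_i)-\Phi(S_i)\le B_i,\qquad 0\le\Phi(R_{i+1})-\Phi(S_i)\le A_i, \tag{8}$$
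$$\Phi(R_{i+1})-\Phi(S_i)\ge\tfrac14A_i\quad\text{if }R_{i+1}<1. \tag{9}$$
Summing (8), we get $\sum B_i\le2\Sigma_K$. Moreover $A_i\ge\omega(1)\sigma_i^2$, with equality if $R_{i+1}=1$. In the other direction, (8) and (9) show that the terms $A_i$ with $R_{i+1}<1$ have sum at most $4\Phi(1)+4\sum B_i$. This proves the equivalence.

If $\sum B_i<\infty$, then the bounded sequence $\Phi(R_i)$ has summable decrements, so $R_i$ converges. For a nondegenerate schedule, a positive limit would give $B_i\ge\delta\gamma_i$ for some $\delta>0$ and all large $i$, which is impossible. Thus $R_{i+1}<1$ for all large $i$, and $\Sigma_K<\infty$. Q.E.D.

Fix a smooth, even probability density $\varphi$ supported in the unit ball of $\mathbb R^n$, and let $C_n=\int|\nabla\varphi|$. For $\rho\ge0$ put $c_\rho(x)=\int c(x+\rho z)\varphi(z)\,dz$, so that $c_0=c$.

(10) **Lemma:** Let $c\in C(L,\omega)$. Then

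(a) $|c_\rho(x)-c_{\rho'}(x)|\le L|\Phi(\rho)-\Phi(\rho')|$ for $\rho,\rho'\ge0$;

(b) $c_\rho-c$ is Lipschitz with constant $L\omega(\rho)$ for $\rho>0$;

(c) $\|\nabla^2c_\rho(x)\|\le C_nL\,\omega(\rho)/\rho$ for $\rho>0$.

*Proof:* Let $\rho>0$ and let $c$ be differentiable at $x$. The vector $H(z)=\nabla c(x+\rho z)-\nabla c(x)$ has norm at most $L\omega(\rho)$ for almost all $|z|\le1$. Since $\int z\varphi=0$ and $\int\nabla\varphi=0$,
$$\partial_\rho c_\rho(x)=\int\langle H,z\rangle\varphi,\qquad \nabla(c_\rho-c)(x)=\int H\varphi,\qquad \nabla^2c_\rho(x)=-\frac1\rho\int H\,\nabla\varphi^{T}.$$
By Rademacher's theorem, these formulas hold for almost all $x$. The three assertions follow by integration and continuity. Q.E.D.

We shall use two classical facts, from [5] and [20, Theorem 2.17] respectively.

(11) **Lemma:** (a) Let $U_i,X_i,Y_i$ be nonnegative and $\mathcal F_i$-measurable, with $E[U_{i+1}|\mathcal F_i]\le U_i-X_i+Y_i$. On the event $\{\sum Y_i<\infty\}$, $U_i$ has a finite limit and $\sum X_i<\infty$.

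(b) Let $\xi_i$ be $\mathcal F_{i+1}$-measurable, with $E[\xi_i|\mathcal F_i]=0$. Then $\sum\xi_i$ converges on the event $\{\sum E[|\xi_i|^2|\mathcal F_i]<\infty\}$.

We can now state the convergence theorem. The point $y_i$ below is the intended successor of $x_i$. It may be $a(x_i)$ for a search function $a$, or it may depend on the whole past.

(12) **Theorem:** Let $T\subset\mathbb R^n$, let $D\subset T$ be the set of *desirable* points, and let $c:T\to\mathbb R$. Let a modulus, a schedule and $K>0$ be given. Let $x_i\in T$, $y_i\in\mathbb R^n$, $g_i\ge0$ and $\eta_i\ge0$ be $\mathcal F_i$-measurable, with
$$x_{i+1}=y_i+e_i,\qquad E[e_i|\mathcal F_i]=0,\qquad E[|e_i|^2|\mathcal F_i]\le\sigma_i^2. \tag{13}$$
Put $s_i=|y_i-x_i|$ and make the following assumptions.

(i) Either (a) all $\sigma_i$ vanish and $c$ is bounded above near each point of $T\setminus D$, or (b) $c$ is defined on $\mathbb R^n$, belongs to $C(L,\omega)$ with $2L\le K$, and is bounded above or Lipschitz.

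(ii) For all $i$,
$$c(y_i)-c(x_i)\ge g_i-\eta_i,\qquad\text{where }\sum\eta_i<\infty, \tag{14}$$
$$g_i\ge\tau s_i\quad\text{for every }\tau>0\text{ such that }s_i>\kappa_i(\tau). \tag{15}$$

(iii) With probability one, for every $x\in T\setminus D$ there are $\varepsilon,\delta>0$ such that
$$g_i\ge\delta\min\{1,\gamma_i+s_i\}\quad\text{for all large }i\text{ with }|x_i-x|\le\varepsilon. \tag{16}$$

Then, almost surely on the event $\{\Sigma_K<\infty\}$, every accumulation point of $\{x_i\}$ in $T$ is desirable.

*Proof:* We first show that $\sum g_i<\infty$ whenever $\Sigma_K<\infty$ and $\{x_i\}$ has an accumulation point $\hat x\in T\setminus D$.

In case (a), $c(x_m)\ge c(x_0)+\sum_{i<m}(g_i-\eta_i)$. The left side is bounded above along a subsequence converging to $\hat x$, and the claim follows.

In case (b), let $V_i=c_{R_i}(x_i)$. If $R_i>0$, then (10a), (10b) and (2) give
$$c_{R_i}(y_i)-c_{R_i}(x_i)\ge c(y_i)-c(x_i)-L\omega(R_i)\min\{s_i,2R_i\}.$$
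If $s_i>\kappa_i(K\omega(R_i))$, the subtracted term is at most $Lg_i/K\le g_i/2$, by (15). Otherwise $\min\{s_i,2R_i\}\le2d_i$, and it is at most $2LB_i$. Hence
$$c_{R_i}(y_i)\ge V_i+\tfrac12g_i-\eta_i-2LB_i, \tag{17}$$
and this is also true when $R_i=0$.

Next, by (10a) and (8),
$$c_{R_{i+1}}(y_i)\ge c_{R_i}(y_i)-L(A_i+B_i).$$
When $\sigma_i>0$, put
$$u_i=\nabla c_{R_{i+1}}(y_i),\qquad Q_i=C_nL|e_i|^2\,\omega(R_{i+1})/R_{i+1}.$$
When $\sigma_i=0$ we have $e_i=0$, and we put $u_i=0$, $Q_i=0$. Taylor's formula and (10c) now yield
$$V_{i+1}\ge V_i+\tfrac12g_i-\eta_i-L(A_i+3B_i)+\langle u_i,e_i\rangle-Q_i. \tag{18}$$
The vector $u_i$ is $\mathcal F_i$-measurable, and $E[Q_i|\mathcal F_i]\le C_nLA_i$. By (7), the sequences $A_i$, $B_i$, $\sigma_i^2$ are summable on $\{\Sigma_K<\infty\}$.

If $c$ is bounded above, the claim follows from (11a) with $U_i=\sup c-V_i$. If $c$ is Lipschitz, the $u_i$ are bounded, so $\sum\langle u_i,e_i\rangle$ converges by (11b). Also $\sum Q_i<\infty$, by (11a) applied to the partial sums. Thus $V_m-\frac12\sum_{i<m}g_i$ is bounded below. Since $|V_m-c(x_m)|\le L\Phi(1)$, the claim follows on passing to a subsequence converging to $\hat x$.

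We now derive a contradiction. Let $\varepsilon,\delta$ correspond to $\hat x$ in (iii), and let $I=\{i:|x_i-\hat x|\le\varepsilon\}$. By (16) and the claim,
$$\sum_{i\in I}(\gamma_i+s_i)<\infty.$$
By (11b), $\sum e_i$ converges. We can therefore choose $k$ such that
$$|x_k-\hat x|<\frac\varepsilon3,\qquad \sum_{i\in I,\ i\ge k}s_i<\frac\varepsilon3,\qquad \sup_{m\ge k}\Big|\sum_{i=k}^me_i\Big|<\frac\varepsilon3.$$
If $k,\dots,m\in I$, these inequalities and (13) show that $m+1\in I$. Hence $I$ contains every $i\ge k$, contradicting $\sum\gamma_i=\infty$. None of the null sets discarded above depends on $\hat x$. Q.E.D.

(19) **Remark:** Polak's theorem for infinite sequences is the case
$$y_i=a(x_i),\quad g_i=c(y_i)-c(x_i),\quad \sigma_i=\eta_i=0,\quad\gamma_i=1,\quad\kappa_i\equiv\infty.$$
Then (15) is void and $\Sigma_K=0$. His assertion about finite sequences is simply the stop rule.

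Condition (15) records whatever else is known about the steps. A bound $s_i\le\Delta_i$ allows $\kappa_i\equiv\Delta_i$. An ascent test $g_i\ge s_i(s_i/\Delta_i)^{1/q}$ allows $\kappa_i(\tau)=\Delta_i\tau^q$. The usual quadratic and cubic tests correspond to $q=1$ and $q=1/2$.

(20) **Remark:** Since $R_{i+1}\ge\min\{1,\sigma_i\}$, the classical condition $\sum\sigma_i\omega(\sigma_i)<\infty$ always implies $\Sigma_K<\infty$. The two conditions coincide when $\kappa_i\equiv\infty$, and also when $\omega(t)=t$. Section III shows how far apart they can be in other cases.

(21) **Remark:** Errors which are conditionally symmetric given $\mathcal F_i$ need no moments. Adjoin $|e_i|$ to $\mathcal F_i$ and take $\sigma_i=|e_i|$. Then (13) holds, and the theorem applies with the realized error sizes in (5).

## II. A DIVERGENT ALGORITHM

We shall now show that the condition $\Sigma_K<\infty$ cannot be relaxed. We adjoin to the probability space fair signs $\zeta_0,\zeta_1,\dots$, independent of each other and of the original space, and we add $\zeta_0,\dots,\zeta_{i-1}$ to $\mathcal F_i$.

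(22) **Theorem:** Let $n\ge15$, and let a modulus $\omega$ and $K>0$ be given. There exist a constant $L$, a function $c\in C(L,\omega)$ which is bounded above, and a closed set $D\subset T=\mathbb R^n$ with the following property.

For every nondegenerate schedule there is a bounded sequence $\{x_i\}$ which satisfies (13), (ii) and (iii), with $\eta_i=0$ and $|e_i|\le\sigma_i$, and which has a non-desirable accumulation point almost surely on $\{\Sigma_K=\infty\}$.

If $\omega(0+)=0$, then $c$ is continuously differentiable and $D=\{x:\nabla c(x)=0\}$.

Theorems (12) and (22) together give the following statement.

(23) **Corollary:** Fix $n\ge15$, a modulus $\omega$ and a nondegenerate schedule. The following are equivalent.

(a) $\Sigma_K<\infty$ almost surely for every positive integer $K$.

(b) For all $T$, $D$, $L$ and all $c\in C(L,\omega)$ which are bounded above, every sequence satisfying (13), (ii) and (iii) almost surely has only desirable accumulation points in $T$.

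In the proof of (22), the errors increase the length of a plane vector $v$. The algorithm shortens $v$, and spends part of the resulting gain on moving another variable downhill along an arc. We construct the arc first.

(24) **Lemma:** For every $\varepsilon>0$ there exist a continuous curve $\Gamma:[-1,1]\to\mathbb R^{12}$, a compactly supported function $W$ in some class $C(L',\omega)$, and $\lambda>0$, such that for all $t,t'\in[-1,1]$ and $\rho>0$:

(a) $W(\Gamma(t))=t$;

(b) $W$ is Lipschitz with constant $\varepsilon\omega(\rho)$ on the closed ball of radius $\rho$ about $\Gamma(t)$;

(c) $|t-t'|\le\lambda\Phi(\rho)$ implies $|\Gamma(t)-\Gamma(t')|\le\rho/6$.

If $\omega(0+)=0$, then $W$ is continuously differentiable and $\nabla W=0$ on the curve.

*Proof:* If $\omega\equiv1$, take $\Gamma(t)=(t/\varepsilon,0,\dots,0)$ and $\lambda=\varepsilon/6$. For $W$ take a compactly supported $\varepsilon$-Lipschitz function satisfying (a).

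Otherwise, define $r_k$ by $r_0\omega(r_0)=2$ and $\omega(r_k)=2^{-k}\omega(r_0)$. By concavity, $r_{k+1}\le r_k/2$. Let $b_0,\dots,b_5$ be the standard basis of $\mathbb C^6=\mathbb R^{12}$, and set
$$\Gamma_0(t)=\sum_{j\ge0}r_j\exp\Big(\frac{\sqrt{-1}\;t}{r_j\omega(r_j)}\Big)\,b_{j\bmod6}.$$
For $t\ne t'$, write $|t-t'|=r\omega(r)$ and choose $k$ with $r_{k+1}<r\le r_k$. Between $t$ and $t'$, the $j$th term changes by

- at most $r\omega(r)/\omega(r_j)\le2^{j-k}r$, if $j\le k$;
- at most $2r_j\le2^{2+k-j}r$, if $j>k$;
- at least $r\omega(r)/(2\omega(r_k))\ge r/4$, if $j=k$, since its phase changes by at most 1.

The other terms in the same coordinate as the $k$th contribute at most $5r/63<r/8$. Hence
$$r/8\le|\Gamma_0(t)-\Gamma_0(t')|\le6r.$$
In particular, $\Gamma_0$ is continuous and injective, and $|t-t'|\le64\,h\,\omega(h)$ for $h=|\Gamma_0(t)-\Gamma_0(t')|$.

We use the following case of the Whitney–Glaeser extension theorem [21]. A function $w$ on a compact set which satisfies $|w(p)-w(p')|\le C|p-p'|\,\omega(|p-p'|)$ has a continuously differentiable extension, in some class $C(L_0,\omega)$, whose gradient vanishes on that set. After multiplication by a smooth cutoff, this gives a compactly supported $W_0\in C(L_0,\omega)$ with $W_0(\Gamma_0(t))=t$ and $\nabla W_0(\Gamma_0(t))=0$.

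Take $M\ge\max\{1,L_0/\varepsilon\}$, and set $\Gamma=M\Gamma_0$, $W(p)=W_0(p/M)$, $\lambda=(36M)^{-2}$. Then (a) and (b) hold. Since $\lambda\Phi(\rho)\le\sqrt\lambda\rho\;\omega(\sqrt\lambda\rho)$, the hypothesis of (c) gives $r\le\sqrt\lambda\rho$, and (c) follows. Q.E.D.

It suffices to treat $n=15$, since unused coordinates may be added. Apply (24) with $\varepsilon=\min\{1/2,\,1/(4\omega(1))\}$. Write $x=(p,v,z)\in\mathbb R^{12}\times\mathbb R^2\times\mathbb R$. Let $\chi$ be smooth, compactly supported and equal to 1 on $[-3,3]$, and define
$$c(p,v,z)=-(2K+1)\,\Phi(3|v|)+\chi(z)\Big(W(p)z+\frac{z^2}2-\frac{z^4}4\Big). \tag{25}$$
The algorithm below keeps two auxiliary variables: a position $t\in[-1,1]$ on the arc and a destination $\nu\in\{-1,1\}$.

(26) **Algorithm:** Start with $t=-1$, $\nu=1$ and $x_0=(\Gamma(-1),0,-1)$. Given $x_i=(p_i,v_i,z_i)$, proceed as follows.

*Step 1:* If $t=\nu$ and $\nu z_i\ge1/2$, replace $\nu$ by $-\nu$.

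*Step 2:* If $|p_i-\Gamma(t)|\le R_i/6$, move $t$ toward $\nu$ by $\lambda\Phi(R_i)$, stopping if $\nu$ is reached.

*Step 3:* Obtain $p_{i+1}$ by moving $p_i$ straight toward $\Gamma(t)$ by $d_i/3$, stopping if $\Gamma(t)$ is reached. Obtain $v_i'$ by shortening $v_i$ to length $S_i/3$.

*Step 4:* Compute
$$G_i=W(p_{i+1})+z_i-z_i^3,\qquad \ell_i=\min\{|G_i|/24,\ \kappa_i(|G_i|/6)\},$$
with $\ell_i=0$ if $G_i=0$. Set $z_{i+1}=z_i+\frac13\ell_i\operatorname{sign}G_i$ and $y_i=(p_{i+1},v_i',z_{i+1})$.

*Step 5:* Let $w_i$ be the unit vector obtained by rotating the direction of $v_i'$ through $\pi/2$, or a fixed unit vector if $v_i'=0$. Set
$$v_{i+1}=v_i'+\tfrac13\zeta_i\sqrt{R_{i+1}^2-S_i^2}\;w_i.$$

*Proof of theorem (22):* The function (25) is bounded above. If $\omega\equiv1$, it is Lipschitz, and we take $D=\{\partial c/\partial z=0\}$.

Otherwise we take $D=\{\nabla c=0\}$. For $|v|\ge|v'|>0$ and $h=|v-v'|>0$, we have $h\le2|v|$, and so
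$$\Big|\omega(|v|)\frac v{|v|}-\omega(|v'|)\frac{v'}{|v'|}\Big|\le\omega(h)+2h\frac{\omega(|v|)}{|v|}\le5\omega(h).$$
This controls the gradient of the first term of (25). The gradient of the second term has a modulus of continuity bounded by a multiple of $\omega(h)+\min\{h,1\}$, and hence by a multiple of $\omega(h)$. Thus $c$ is continuously differentiable and belongs to some $C(L,\omega)$.

*Bounds on the iterates.* By induction,
$$|v_i|=R_i/3,\qquad |p_i-\Gamma(t)|\le R_i/3, \tag{27}$$
both before and after step 2. Indeed, step 2 preserves the inequality by (24c), and step 3 reduces the distance to at most $S_i/3\le R_{i+1}/3$. The equality follows from Pythagoras' theorem in step 5.

By (24a) and (24b), we have $|W(p)-t|\le1/8$ throughout. If $|z_i|\le2$, then $|G_i|<8$, so $|z_{i+1}-z_i|\le1/8$. If in addition $|z_i|\ge3/2$, then $G_i$ and $z_i$ have opposite signs. Hence $|z_i|\le2$ for all $i$, and $\{x_i\}$ is bounded. Step 5 gives (13), with $|e_i|\le\sigma_i/3$.

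*Assumption (ii).* Let $g_i=c(y_i)-c(x_i)$. Shortening $v_i$ gains at least $(K+\frac12)B_i$, by (8). Moving $p_i$ loses at most $2\varepsilon B_i/3\le B_i/3$, by (24b). Since $|\partial^2c/\partial z^2|\le11$ for $|z|\le2$, step 4 gains at least $|G_i|\ell_i/6$. Thus
$$g_i\ge KB_i+|G_i|\ell_i/6,\qquad s_i\le\tfrac13(2d_i+\ell_i)\le\max\{d_i,\ell_i\}. \tag{28}$$
Suppose $s_i>0$. Put $\tau_i=K\omega(R_i)$ if $d_i\ge\ell_i$, and $\tau_i=|G_i|/6$ otherwise. Then $s_i\le\kappa_i(\tau_i)$ and $g_i\ge\tau_is_i$. Since $s_i>\kappa_i(\tau)$ forces $\tau<\tau_i$, condition (15) follows.

*Assumption (iii).* Fix $r>0$. In the two cases below, $\delta$ denotes positive quantities independent of $i$.

If $R_i\ge r$, then $d_i\ge\delta\gamma_i$ by nondegeneracy, and $g_i\ge\delta d_i$ by (28). If moreover $\ell_i>d_i$, then $|G_i|/24>R_i$ or $|G_i|/6>K\omega(R_i)$, so that also $g_i\ge\delta\ell_i$.

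If $|G_i|\ge r$, then $\ell_i\ge\delta\gamma_i$ and $g_i\ge\delta\ell_i$. If moreover $d_i>\ell_i$, then $R_i>r/24$ or $K\omega(R_i)>r/6$, so that also $g_i\ge\delta d_i$.

Consequently $g_i\ge\delta(\gamma_i+s_i)$ whenever $\max\{R_i,|G_i|\}\ge r$. If (iii) failed at a point $x=(p,v,z)$, there would therefore be a subsequence with $x_i\to x$, $R_i\to0$ and $G_i\to0$. By (27) and $|p_{i+1}-p_i|\le R_i/3$, we would have $v=0$, $p\in\Gamma([-1,1])$ and $W(p)+z-z^3=0$, with $|z|\le2$. Such a point belongs to $D$. This proves (iii).

*The destination changes infinitely often.* Assume from now on that $\Sigma_K=\infty$. Then $\sum B_i=\infty$, by (7). Call an index a *renewal* if the test of step 2 succeeds at it. The index 0 is a renewal.

Let $k$ be a renewal and let $l\le\infty$ be the next one. For $k<i<l$, the value of $t$ is fixed and
$$R_i/6<|p_i-\Gamma(t)|\le R_k/3.$$
Thus $R_i<2R_k$, and step 3 reduces the distance to $\Gamma(t)$ by at least $d_i/6$. It follows that $\sum_{k<i<l}d_i\le2R_k$. Using $\omega(2\rho)\le2\omega(\rho)$ and (2), we obtain
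$$\sum_{k\le i<l}B_i\le10\,\Phi(R_k).$$
Hence there are infinitely many renewals, and the sum of $\Phi(R_k)$ over them diverges.

Suppose that $\nu$ is eventually constant, say $\nu=1$; the other case is symmetric. Then $t$ reaches 1 and stays there. From then on, $G_i\ge\frac78-\frac25>\frac14$ as long as $z_i<1/2$. By nondegeneracy, $z_i$ increases at each such step by at least a fixed multiple of $\gamma_i$. It therefore reaches $1/2$, and step 1 changes $\nu$, a contradiction.

*A non-desirable accumulation point.* Each period with $\nu=1$ begins with $t=-1$ and $z\le-1/2$, and ends with $z\ge1/2$. During the period, $t$ is nondecreasing.

On $[-5/8,-1/2]$ we have $z-z^3\le-3/8$. Hence $G_i<0$ whenever $z_i$ is in this interval and $t\le1/8$. Since $z$ moves by at most $1/8$ per step, it cannot exceed $-1/2$ before $t$ exceeds $1/8$. Later in the period, some iterate has $z_i\in[1/4,3/8]$. At this iterate $W(p_i)\ge0$, so
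$$\frac{\partial c}{\partial z}(x_i)=W(p_i)+z_i-z_i^3\ge\frac15.$$
There are infinitely many such iterates. They are bounded, and $\partial c/\partial z$ is continuous, so they have an accumulation point outside $D$. Q.E.D.

## III. METHODS WITH PRESCRIBED STEP SIZES

For regular schedules the recursion need not be solved. For $\rho\in(0,1]$, let
$$A_i(\rho)=\sigma_i^2\,\omega(\rho)/\rho,\qquad B_i(\rho)=\omega(\rho)\min\{\rho,\ \kappa_i(K\omega(\rho))\}.$$
The first function is nonincreasing in $\rho$, and the second is nondecreasing.

(29) **Lemma:** Let $\{\rho_i\}$ be a nonincreasing sequence in $(0,1]$.

(a) If $\sum\big(A_i(\rho_i)+B_i(\rho_i)\big)<\infty$, then $\Sigma_K<\infty$.

(b) If $\sum\min\{A_i(\rho_i),B_{i+1}(\rho_i)\}=\infty$, then $\Sigma_K=\infty$.

*Proof:* Comparing $R_{i+1}$ with $\rho_i$ shows that $A_i+B_{i+1}\ge\min\{A_i(\rho_i),B_{i+1}(\rho_i)\}$. Together with (7), this proves (b).

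Under the hypothesis of (a), $\sum\sigma_i^2<\infty$, and the terms $B_i$ with $R_i\le\rho_i$ are summable. For the remaining terms, consider the nonnegative quantity $(\Phi(R)-\Phi(\rho/2))_+$ as $(R,\rho)$ passes through
$$(R_i,\rho_i),\quad(S_i,\rho_i),\quad(R_{i+1},\rho_i),\quad(R_{i+1},\rho_{i+1}).$$
The first change does not increase it. If $R_i>\rho_i$, this change decreases it by at least $B_i/4$, by (8) and the inequality $\Phi(\rho_i/2)\le\Phi(R_i)/2$. The second change increases it only if $R_{i+1}>\rho_i/2$, and then by at most $A_i\le2A_i(\rho_i)$. The third changes contribute at most $\Phi(1)$ in total. Hence $\sum B_i<\infty$, and (7) applies. Q.E.D.

The schedules in the next two propositions are nondegenerate. By (23), the conditions obtained are therefore exact for $n\ge15$.

(30) **Proposition:** Let $\kappa_i\equiv\gamma_i=1/(i+1)$ and $\sigma_i=(i+1)^{-\beta}$, with $1/2<\beta\le1$. For any $K>0$, we have $\Sigma_K<\infty$ if and only if $\omega$ satisfies the Dini condition
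$$\int_0^1\frac{\omega(t)}t\,dt<\infty.$$

*Proof:* Take $\rho_i=(i+1)^{1-2\beta}\ge\gamma_i$. Then $A_i(\rho_i)$, $B_i(\rho_i)$ and $B_{i+1}(\rho_i)$ all lie within a factor 2 of $\omega(\rho_i)/(i+1)$. Apply (29) and the integral test. Q.E.D.

(31) **Proposition:** Let $\omega(t)=t^\alpha$, with $0<\alpha\le1$. Let
$$\gamma_i=(i+1)^{-\theta},\qquad\kappa_i(\tau)=\gamma_i\tau^q,\qquad\sigma_i=(i+1)^{-\beta},$$
with $0\le\theta\le1$, $q\ge0$ and $\beta>0$. For any $K>0$, we have $\Sigma_K<\infty$ if and only if
$$\beta>\min\Big\{\frac1{1+\alpha},\ \ \frac12+\frac{(1-\alpha)(1-\theta)}{2\alpha(1+q)}\Big\}.$$

*Proof:* If $\beta\le1/2$, the inequality fails, and $\Sigma_K=\infty$ by (7). If $\beta>1/2$, take
$$\rho_i=\max\big\{\sigma_i,\ (\sigma_i^2/\gamma_i)^{1/(1+\alpha q)}\big\}.$$
This sequence is nonincreasing in $(0,1]$, and $\min\{\rho_i,\gamma_i\rho_i^{\alpha q}\}=\sigma_i^2/\rho_i$. All the terms in (29) are therefore within constant factors of $\sigma_i^2\rho_i^{\alpha-1}$. These are summable exactly when
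$$\beta(1+\alpha)>1\qquad\text{or}\qquad 2\beta-\frac{(1-\alpha)(2\beta-\theta)}{1+\alpha q}>1,$$
which is the stated condition. Q.E.D.

(32) **Remark:** For general schedules, no condition of the form $\sum F(\gamma_i,\kappa_i,\sigma_i)<\infty$ with $F\ge0$ can be exact, because the order of the steps matters. Let $\omega(t)=t^\alpha$ with $0<\alpha<1$, and let $\beta=1/(1+\alpha)$. Take the triples $N_j=(2^{-j},2^{-j},j^{-\beta})$, $j\ge1$, and infinitely many copies of $P=(1,\infty,0)$.

If a copy of $P$ follows every $N_j$, it has $B_i\ge1/j$, so $\Sigma_K=\infty$. If a copy follows $N_j$ only for $j=2^k$, it has $R_i^2=O(2^{k(1-2\beta)})$. Since $B_i\le2^{-j}$ at $N_j$, lemma (7) now gives $\Sigma_K<\infty$. The two schedules are nondegenerate and are rearrangements of each other.

## IV. METHODS OF FEASIBLE DIRECTIONS

We end by applying theorem (12) to the minimization of a cost $f$ over a set $T$ by perturbed descent steps. The directions need only be bounded, never point uphill, and point uniformly downhill near each non-desirable point. The last property is established for Zoutendijk-type directions in the proof of [1, (31)].

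(33) **Theorem:** Let $f\in C(L,\omega)$ be continuously differentiable and bounded below, where $\omega$ satisfies the Dini condition. Let $D\subset T$, and suppose that the $\mathcal F_i$-measurable points $x_i$ remain in $T$ and satisfy
$$x_{i+1}=x_i+\frac{h_i}{i+1}+e_i,\qquad E[e_i|\mathcal F_i]=0,\qquad E[|e_i|^2|\mathcal F_i]\le M^2(i+1)^{-2\beta},$$
for constants $M$ and $\beta>1/2$. Let $h_i$ be $\mathcal F_i$-measurable, with $|h_i|\le1$ and $\langle\nabla f(x_i),h_i\rangle\le0$. Suppose that, with probability one, each $x\in T\setminus D$ admits $\varepsilon,\delta>0$ such that
$$\langle\nabla f(x_i),h_i\rangle\le-\delta\quad\text{whenever }|x_i-x|\le\varepsilon.$$
Then almost surely every accumulation point of $\{x_i\}$ in $T$ belongs to $D$.

*Proof:* We may assume $\beta\le1$. In (12), take $c=-f$, $\kappa_i\equiv\gamma_i=1/(i+1)$, $\sigma_i=M(i+1)^{-\beta}$, and
$$y_i=x_i+\gamma_ih_i,\qquad g_i=-\gamma_i\langle\nabla f(x_i),h_i\rangle,\qquad\eta_i=L\gamma_i\omega(\gamma_i).$$
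The mean value theorem gives the inequality in (14), and the Dini condition gives $\sum\eta_i<\infty$. Since $s_i\le\gamma_i$, condition (15) is void and (16) holds with $\delta/2$. Finally, (29a) with $\rho_i=(i+1)^{1-2\beta}$ gives $\Sigma_K<\infty$ for every $K$. Q.E.D.

For a modulus of order $\log^{-2}(1/t)$ near zero, the condition $\sum\sigma_i\omega(\sigma_i)<\infty$ would require $\beta\ge1$.

## CONCLUSION

We have extended Polak's theorem to centered random errors and identified the series which governs their effect. The recursion (5) uses only information already available at step $i$, so it also covers algorithms which choose their step bounds and precision as they run.

The necessity statement concerns the whole class of algorithms obeying a nondegenerate schedule, including algorithms with memory. A particular algorithm, or a stop function with a Sard property, may tolerate larger errors. We have not determined the least dimension in which necessity holds, nor the exact condition for stop functions which are continuous but not locally Lipschitz.
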